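# A Two-Fifths Law for Two-Stage Weakly Regular Markov Chains with Unknown Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider adaptive control of a finite Markov chain with known transition probabilities. The losses are independent and stationary, lie in $[0,\sigma]$, and have unknown means. Nazin and Miller (2011) gave an asymptotic bound that grows only logarithmically with the number of states. We ask how weak this dependence can be in a bound that holds uniformly over the losses, and we answer the question for two-stage chains. In such a chain, an action at a hub selects a distribution on $K$ outer states, one of $N$ actions is taken at the state reached, and the system returns to the hub. Suppose that some stationary strategy visits the outer states nearly evenly. Then, for large $K$ and all horizons $T\ge NK^2$, every such chain has minimax excess loss at least $\sigma K^{2/5}\sqrt{N/T}$, up to logarithmic factors. For an infinite sequence of values of $K$, we construct a chain with $K^{3/5}$ hub actions and a randomized strategy that attain this bound up to a power of $\ln(KN)$.

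## I. INTRODUCTION

In many controlled systems the dynamics are specified by the designer, while the costs must be learned during operation. A dispatcher, for example, may know how each routing mode distributes requests among servers without knowing which service option is cheapest at each server. When there are many states, the dependence of the learning cost on their number is a central concern.

Nazin and Miller [1] studied this problem for weakly regular chains, extending their work on regular chains [2]. For $K$ states, $N$ actions and losses bounded by $\sigma$, they stated an asymptotic bound on the expected excess loss of order

$$\sigma\,(N\ln(KN)/T)^{1/3},\tag{1}$$

and they emphasized its weak dependence on $K$. The rate in $T$ can be improved to $T^{-1/2}$, up to logarithms, with a polynomial factor in $K$ [3]. For short episodes with known transitions, the order $\sigma\sqrt{KN/T}$ is attainable [4], and it is optimal for the least favorable chain.

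That worst case says little about a particular chain, which the controller knows and may exploit. Chain-specific lower bounds are available for a fixed loss law as $T\to\infty$ [5], [6], but they do not give the minimax order. Eldowa et al. [7] obtain minimax lower bounds for three families of policy sets. These match their upper bounds up to logarithms of the number of policies, which in our setting can be powers of $K$. Closest to our example are the works of Kong, Valiant and Brunskill [8] and of Maiti, Xu and Jamieson [9] on linear models. The first shows that an optimal value can be estimated with fewer samples than an optimal policy. The second obtains a polynomial gain from adaptivity in best-arm identification. Neither charges for the losses incurred while exploring.

We study two-stage chains, a basic class in which the control affects the distribution of the state. Our main result is that the smallest possible long-horizon minimax excess loss is

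$$\sigma K^{2/5}\sqrt{N/T},$$

up to logarithmic factors, among two-stage chains that can visit their states nearly evenly. The lower bound holds for every chain of this kind, and an example attains it. Logarithmic dependence on $K$ is therefore impossible throughout this class, although the usual factor $\sqrt K$ can be reduced by a power of $K$.

The proofs use several known tools: moment matching [10]–[12], making informative actions expensive [13], multilevel Monte Carlo [14], and random dispersers [15].

Section II states the problem and Section III the results. Section IV defines the example and its strategy. The proofs are in the Appendix.

## II. STATEMENT OF PROBLEM

The model follows [1], except that one state may have a different number of actions. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

### A. Preliminary assumptions

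The states are a *hub* $0$ and the *outer states* $1,\dots,K$. There are $M\ge1$ actions at the hub and $N\ge2$ at each outer state. The model of [1] corresponds to $M=N$.

The system starts at the hub. At time $t$ the controller observes the state $z_t$, chooses an action $u_t$, and observes the loss $\xi_t=\xi_t(z_t,u_t)$. The next state is drawn from a known distribution depending only on $(z_t,u_t)$.

**A1.** The arrays $\xi_t(\cdot,\cdot)$ are independent and identically distributed in $t$. They are independent of the randomness in the transitions and in the strategy.

**A2.** All losses lie in $[0,\sigma]$, with $\sigma$ known. Their law is otherwise unknown. The mean losses are denoted by $a_{0m}$ at the hub and by $a_{i\ell}$ at outer states.

### B. Control strategies

A strategy is any randomized rule for choosing actions from the observed history. Put $\Phi_T=T^{-1}\sum_{t=1}^T\xi_t$, and let $A_{\min}$ be the least stationary mean loss. The *minimax excess loss of the given chain* is

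$$r_T=\inf_{\text{strategies}}\ \sup_{\text{loss laws}}\ (\mathbb E\Phi_T-A_{\min}).$$

The strategy may depend on the chain and on $T$.

### C. Two-stage assumption

**A3.** From each outer state, every action leads to the hub. Hub action $m$ leads to outer state $i$ with probability $\pi_m(i)$, and otherwise the system stays at the hub. The sum $\sum_i\pi_m(i)=\lambda\in[1/2,1]$ is the same for all $m$. Every outer state can be reached by some action.

*Remark 1:* For $\lambda<1$, every stationary strategy that gives positive probability to all actions produces an irreducible aperiodic chain. This is weak regularity in the sense of [1]. The case $\lambda=1$ is the episodic problem with two steps per episode.

States that can be visited only rarely need not affect $r_T$, so we count states as follows. For a distribution $\tau$ on hub actions, put $\mu_i=\sum_m\tau_m\pi_m(i)$. The *effective number of states* is the largest $D$ such that, for some $\tau$,

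$$\sum_i\mu_i\,\mathbf 1\{\mu_i\le 1/D\}\ge 1/4.\tag{2}$$

Always $1\le D\le4K$. If some stationary strategy visits the outer states evenly, then $D\ge K$.

## III. MAIN RESULTS

**Theorem 1:** There are absolute constants $C$ and $K_0$ with the following property. Let A1–A3 hold and $K\ge K_0$. Then, for every $T\ge NK^2$,

$$r_T\ \ge\ \frac{\sigma D^{2/5}}{(\ln K)^C}\sqrt{\frac NT}.$$

**Theorem 2:** Let $K=n^5$, where $n\ge4$ is a power of two. Let $N\ge2$, $n^3\le M\le Nn^3$ and $\lambda\in[1/2,1]$. The chain of Section IV satisfies A3 and has $D\ge K/2$. Under A1–A2, the strategy of Section IV satisfies

$$\mathbb E\Phi_T-A_{\min}\ \le\ C\sigma K^{2/5}\sqrt{\frac NT}\,\ln^{5/2}(KN)$$

for every $T\ge1$. The strategy does not need to know $T$.

For these parameters, large $K$ and $T\ge NK^2$, the theorems determine the least value of $r_T$ over two-stage chains with $D\ge K/2$, up to a power of $\ln(KN)$. The bounds contain no factor $\ln T$, so the gain over $\sqrt K$ persists as $T\to\infty$. Theorem 2 allows $N=2$, and it allows $M=N$ whenever $N\ge K^{3/5}$.

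*Remark 2:* In [1], the limit $T\to\infty$ is taken with the chain and the loss law fixed, and Theorem 1 does not contradict such a statement. It does limit when (1) can take effect. On every large two-stage chain with $D\ge K/2$, no strategy satisfies (1) uniformly over the losses in the range

$$NK^2\le T\le NK^{12/5}/\ln^C(KN).$$

*Remark 3:* If $\pi_m(i)\ge p>0$ for all $m,i$, then $r_T\ge c\sigma K\sqrt{pN/T}$ for $T\ge CN/p$. Regular two-stage chains with $p$ of order $1/K$ thus retain the factor $\sqrt K$. The improvement requires that some strategies make some states rare, which is the situation admitted in [1].

*Remark 4:* Informally, the exponent comes from two costs. Suppose a typical hub action spreads its mass over $s$ states. Merely comparing the hub actions requires visits to states whose best action is unknown, which gives the factor $(K/\sqrt s)^{1/2}$. A second cost arises because the losses can make most hub actions prohibitively expensive. The remaining actions must then be examined individually, and this gives the factor $(K^2s)^{1/6}$. The two factors equal $K^{2/5}$ at $s=K^{2/5}$.

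## IV. DEFINITION OF THE CHAIN AND THE RANDOMIZED STRATEGY

From now on $\sigma=1$. Arrange the $K=n^5$ outer states in $n^3$ rows of $n^2$ states. A *transversal* is a set containing exactly one state from each row. Put $k_0=\lceil3n^2\ln K\rceil$.

**Proposition 1:** There are transversals $B_1,\dots,B_{n^3}$ such that the union of any $k_0$ of them misses fewer than $k_0$ outer states.

Define *route* $m\in\{1,\dots,n^3\}$ by

$$\pi_m(i)=\lambda\Big[\frac{1-1/n}{n^2}\,\mathbf 1\{i\in\text{row }m\}+\frac1{n^4}\,\mathbf 1\{i\in B_m\}\Big].\tag{3}$$

Assign a route to each hub action, using every route at least once. The transversal lets each route supply information about all rows. By Proposition 1, any large set of competing routes supplies such information about nearly all states.

A *round* is a step at the hub together with the following outer step, if there is one. Put

$$v_i=\min_\ell a_{i\ell},\qquad Q(m)=a_{0m}+\sum_i\pi_m(i)v_i,$$

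where $m$ is a hub action and $\pi_m$ is its transition vector. For a route $m$, let $V_m$ be the average of $v_i$ over row $m$.

At outer states we use the anytime version of Neu's bandit algorithm Exp3-IX [16]. A *scan* of a route uses that route for a prescribed number of rounds, with a fresh copy of Exp3-IX at every outer state. It estimates $v_i$ by the average loss observed at $i$, or by zero if $i$ was not visited.

The following procedure estimates $Q$ on a set $A$ of hub actions and uses only actions in $A$. Their routes are called *active*. It has an integer parameter $r\ge N$, and we write $n=2^b$.

**Estimation procedure.**

1) Choose a set $\mathcal C$ of active routes. If there are at most $k_0$ active routes, take them all. Otherwise take any $k_0$ of them. For each state missed by their transversals, add the route of its row if that route is active. Also add an active route whose transversal contains the state, if one exists.

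   Assign each state of $\bigcup_{m\in\mathcal C}B_m$ to one *owner* $m\in\mathcal C$ whose transversal contains it.

2) Scan each route in $\mathcal C$ for $n^2r$ rounds. Let $\hat v_i$ be the estimate from the scan of the owner of $i$.

   a) For $m\in\mathcal C$, let $\hat V_m$ be the average over row $m$ of the estimates from the scan of $m$.

   b) For active $m\notin\mathcal C$, initialize $\hat V_m$ as the average of $\hat v_i$ over row $m$.

3) For each $j=1,\dots,b$, repeat the following $4^{b-j}$ times independently.

   a) Draw $m'$ uniformly from $\mathcal C$. Scan it once for $4^jn^2r$ rounds and once for $4^{j-1}n^2r$ rounds.

   b) For each active $m\notin\mathcal C$ whose row contains a state owned by $m'$, take the first estimate at that state minus the second. Multiply by $4^{j-b}|\mathcal C|/n^2$ and add the result to $\hat V_m$.

4) Use each action in $A$ for $\lceil r/N\rceil$ rounds, and estimate its hub loss by the sample mean. Run one fresh copy of Exp3-IX per outer state throughout this step.

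5) For an action with route $m$, estimate $Q$ by its estimated hub loss plus
$$\lambda(1-1/n)\hat V_m+\lambda n^{-4}\sum_{i\in B_m}\hat v_i.$$

By Proposition 1, $|\mathcal C|\le3k_0$. Step 1 ensures that every state used in steps 2b and 5 has an owner.

**Strategy for $R$ rounds.**

1) Let $A$ contain all hub actions.

2) For $f=1,\dots,F$, run the estimation procedure $g_f$ times with parameter $r^{(f)}$. Take the median estimate for each action. Keep the actions whose median is within $2\varepsilon_f$ of the smallest.

3) Use one surviving action in a single scan for the remaining rounds.

The strategy stops after $R$ rounds, even if a phase is unfinished. With $L=\ln(KN)$ and a sufficiently large absolute constant $C_0$, the parameters are

$$\varepsilon_f=2^{-f},\qquad r^{(f)}=\lceil C_0L^3N\varepsilon_f^{-2}\rceil,\qquad g_f=\lceil8\ln M\rceil+16(F-f).$$

Here $F$ is the largest nonnegative integer with $4^FL^5n^4N\le R$, or zero if there is none. The strategy of Theorem 2 runs this scheme afresh for $R=1,2,4,\dots$

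## V. CONCLUSIONS

For two-stage chains that can visit their states nearly evenly, the best exponent of $K$ in the long-horizon minimax excess loss is $2/5$. The lower bound applies separately to every such chain. The upper bound is attained by a chain in which competing routes supply information about one another.

We have not determined the exact logarithmic factors or the best order for $T<NK^2$. The lower bound makes no claim about weakly regular chains with more than two decision stages.

## APPENDIX

Under A3, $A_{\min}=\min_mQ(m)/(1+\lambda)$. Charge $Q(m)-\min Q$ for using hub action $m$, and $a_{i\ell}-v_i$ for using action $\ell$ at outer state $i$. All charges are nonnegative. Let $\operatorname{Reg}(R)$, the *regret*, be their expected sum over $R$ rounds.

Put $h(0)=0$ and $h(i)=v_i-A_{\min}$. The charge at time $t$ is the conditional mean of $\xi_t-A_{\min}+h(z_{t+1})-h(z_t)$. Since $|h|\le1$,

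$$\operatorname{Reg}(\lfloor T/2\rfloor)-1\ \le\ T(\mathbb E\Phi_T-A_{\min})\ \le\ \operatorname{Reg}(T)+1.\tag{4}$$

### A. Two lemmas on a single state

In the lower bounds, outer losses are Bernoulli, and the vectors of means at different states are drawn independently from a prior. Fix a strategy and $R$ rounds. The history includes the strategy's randomization. Let $\rho_i$ be the expected total charge at outer state $i$ under the prior.

Put $\psi(x)=x-1-\ln x$. This function is convex and nonnegative, and $\psi(x)\ge\psi(1+|x-1|)$.

Suppose the prior is replaced by an equivalent product prior. The likelihood of a history factors over the states. Hence the density of the new history law is $\prod_iX_i$, where $X_i$ is the posterior mean of the prior density ratio at $i$. Since $\mathbb EX_i=1$,

$$\operatorname{KL}(\text{old history law}\,\|\,\text{new history law})=\sum_i\mathbb E\psi(X_i).\tag{5}$$

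A state has a *hidden action with advantage $\zeta$* if one uniformly chosen action has mean $1/2-\zeta$ and the others have mean $1/2$. The first lemma bounds the information obtained about such a state by the regret incurred there.

**Lemma 1:** Let state $i$ have a hidden action. Let its advantage have a law $\nu$ on at most $J$ points of $[\Delta/2,\Delta]$, where $\Delta\le1/4$.

(a) If $\nu$ is replaced by a law $\nu'$ with the same support, then
$$\mathbb E\psi(X_i)\le CJ\operatorname{KL}(\nu\|\nu')\,\Delta\rho_i/N.$$

(b) If $J=1$ and $\Delta=\sqrt{N/k}$, then
$$\rho_i\ge c\sqrt{Nk}\ \mathbb P(i\text{ is visited at least }k\text{ times}).$$

*Proof:* Let $\mathbb P^\circ$ be the law under which all actions at $i$ have mean $1/2$, with the rest of the prior unchanged. Let $L_{\ell\zeta}$ be the running likelihood ratio of the observations of action $\ell$ at $i$, for mean $1/2-\zeta$ against $1/2$. Put

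$$L_\zeta=\frac1N\sum_\ell L_{\ell\zeta},\qquad G=\max_\zeta\frac1N\sum_\ell|L_{\ell\zeta}-1|.$$

Then $L_\zeta$ is the density of the history given $\zeta$ with respect to $\mathbb P^\circ$.

Stop when first $G\ge1/5$, or after $R$ rounds. Call the state *exposed* in the first case. Let $G_*$ be the stopped value and $t_*$ the number of visits to $i$ up to stopping. One observation multiplies a likelihood ratio by at most $3/2$. Thus $L_\zeta\le2$ and $G\le3$ up to and including stopping.

Under $\mathbb P^\circ$, an observation of action $\ell$ increases $\psi(L_{\ell\zeta})$ in conditional mean by $-\frac12\ln(1-4\zeta^2)\le3\Delta^2$. Also $\psi(1+y)\ge y^2/8$ on $[0,3]$. Jensen's inequality and summation over $\zeta$ give

$$\mathbb E^\circ G_*^2\le24J\Delta^2\,\mathbb E^\circ t_*/N.$$

When action $\ell$ is chosen before stopping, the joint density of the history and the event that $\ell$ is not the hidden action is, given $\zeta$,

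$$\frac1N\sum_{\ell'\ne\ell}L_{\ell'\zeta}\ge\frac12-\frac15.$$

Each such choice is charged at least $\Delta/2$. Consequently,

$$\mathbb E^\circ t_*\le7\rho_i/\Delta,\qquad \mathbb P^\circ(\text{exposed})\le25\,\mathbb E^\circ G_*^2\le CJ\Delta\rho_i/N.\tag{6}$$

The probability in (b) is at most $2\mathbb P^\circ(\text{exposed})+2\mathbb E^\circ t_*/k$, so (b) follows.

For (a), put $f=d\nu'/d\nu$. Conditional Jensen's inequality gives

$$\mathbb E[\psi(X_i);\text{exposed}]\le\mathbb E[\psi(f(\zeta));\text{exposed}]\le2\,\mathbb P^\circ(\text{exposed})\operatorname{KL}(\nu\|\nu').$$

If the state is not exposed, then $X_i=\int fL_\zeta\,d\nu/\int L_\zeta\,d\nu\in[2/3,3/2]$ and

$$|X_i-1|\le\tfrac54G_*\int|f-1|\,d\nu.$$

In this range $\psi(X_i)\le(X_i-1)^2$. Pinsker's inequality, $L_\zeta\le2$ and (6) complete the proof. ∎

The second lemma uses the moment-matching method of [10]–[12].

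**Lemma 2:** Let $d\ge1$ and $H\ge N$ be integers. Put $\kappa=4d^2$ and $\Delta=\sqrt{N/(64\kappa^3H)}$. There are priors $\Gamma_0,\Gamma_1$ on vectors of $N$ means in $[1/4,3/4]$ with the following properties.

(a) Under both priors, the smallest mean lies in a common interval of length $\Delta$. Its expectation under $\Gamma_1$ is smaller by at least $\Delta/4$.

(b) For any adaptive experiment making at most $H$ observations, the two outcome laws are within $2^{1-d}$ in total variation.

*Proof:* We first define a prior for each $x\in[0,1]$.

- If $N<\kappa$, action 1 has mean $1/2+\kappa\Delta x$ and the others have mean $1/2+\Delta$. The minimum is $1/2+\Delta f(x)$, where $f(x)=\min(\kappa x,1)$.
- If $N\ge\kappa$, each action independently has mean $1/2-\Delta$ with probability $\kappa x/N$, and mean $1/2$ otherwise. The expected minimum is $1/2-\Delta f(x)$, where $f(x)=1-(1-\kappa x/N)^N$.

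In both cases $0\le f\le1$, $f(0)=0$ and $f(1/\kappa)\ge1-1/e$. Suppose a polynomial $P$ of degree at most $d$ were within $1/8$ of $f$ on $[0,1]$. Markov's derivative inequality, applied to $P-1/2$, would give $|P'|\le5\kappa/16$. This contradicts

$$P(1/\kappa)-P(0)\ge3/4-1/e>5/16.$$

By Hahn–Banach duality, there are two probability measures on $[0,1]$ whose moments agree through degree $d$ and whose integrals of $f$ differ by at least $1/4$. Mixing over these measures, in the appropriate order, defines $\Gamma_0,\Gamma_1$ and proves (a).

For (b), write the likelihood ratio of the data for $x$ against $x=0$ as a polynomial $\sum_jW_jx^j$. Matching the moments bounds the total variation by $\frac12\sum_{j>d}\mathbb E|W_j|$, with expectation at $x=0$. It therefore suffices to prove

$$\mathbb E\sum_j2^j|W_j|\le8.\tag{7}$$

If $N<\kappa$, we may reveal $H$ independent observations of action 1. The likelihood ratio is $\prod_{t\le H}(1+2\kappa\Delta x\chi_t)$, with independent fair signs $\chi_t$. Orthogonality gives $\mathbb E|W_j|\le(2\kappa\Delta\sqrt H)^j\le4^{-j}$, which proves (7).

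If $N\ge\kappa$, the likelihood ratio is $\prod_\ell[1+\kappa x(L_\ell-1)/N]$, where $L_\ell$ is the ratio for mean $1/2-\Delta$ against $1/2$. For $0<\theta\le1/2$, convexity and $\psi(1+\theta)\ge\theta^2/3$ give $|y-1|\le\theta+3\psi(y)/\theta$. Taking $\theta=1/(2\kappa)$ yields

$$\sum_j2^j|W_j|\le\prod_\ell\Big(1+\frac{2\kappa}N|L_\ell-1|\Big)\le e\prod_\ell\Big(1+\frac{12\kappa^2}N\psi(L_\ell)\Big).$$

Each observation multiplies the last product in conditional mean by at most $1+36\kappa^2\Delta^2/N$. After at most $H$ observations its expectation is at most $e$. This proves (7). ∎

### B. Proof of Theorem 1

Put $\Lambda=\ln K$ and $R=\lfloor T/2\rfloor\ge NK^2/3$. Write $X\succeq Y$, or $Y\preceq X$, if $X\ge\Lambda^{-C}Y$ for an absolute $C$. All $o(\cdot)$ terms are uniform as $K\to\infty$.

Fix a strategy and let $\mathcal R$ be the supremum of $\operatorname{Reg}(R)$ over loss laws. The average regret under any prior is at most $\mathcal R$. By (4), it suffices to show

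$$\mathcal R\succeq D^{2/5}\sqrt{NR}.\tag{8}$$

We may assume $D\ge\Lambda^{C_1}$, where the absolute constant $C_1$ is chosen after the exponents occurring below. To see this, give zero loss to the hub and the same bandit problem to all outer states. There are at least $R/2$ outer steps with probability at least $1/2$, independently of the control. The classical $c\sqrt{Nt}$ lower bound for $t\ge N$ pulls [17] gives $\mathcal R\ge c\sqrt{NR}$, which implies (8) for smaller $D$.

**Hub losses.** In each construction we specify a base prior and a set of *admitted* hub actions. An admitted action has deterministic loss $3/4-\sum_i\pi_m(i)\mathbb Ev_i$, with expectation under the base prior. Every other hub action has loss 1. These losses stay fixed when the prior is altered. Outer states not mentioned in a construction have all means equal to $1/2$.

In each construction, $v_i$ ranges over an interval of length at most $1/8$ inside $[1/4,3/4]$. Thus $Q\le7/8$ for admitted actions, and every other hub action is charged at least $1/8$.

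**Choice of a scale.** Take $\tau$ from (2). By Carathéodory's theorem, we may assume that its support has at most $K+1$ elements.

Consider the pairs $(m,i)$ with $\mu_i\le1/D$ and $\pi_m(i)\ge1/(8K)$. Their weights $\tau_m\pi_m(i)$ sum to at least $1/8$. Classify them by the dyadic interval $[p,2p)$ containing $\pi_m(i)$, and then by the dyadic interval $[s,2s)$ containing the number of such states for $m$.

One of these $O(\Lambda^2)$ classes has weight at least $c/\Lambda^2$. If its actions have $\tau$-measure $z$, then $zps\ge c/\Lambda^2$. Condition $\tau$ on these actions, and keep a set $S_m$ of exactly $s$ of the states for each. For the new $\tau$,

$$p\le\pi_m(i)<2p\ \text{ on }S_m,\qquad 1\preceq ps\le1,\qquad \tau\{m:i\in S_m\}\preceq s/D.\tag{9}$$

The last bound holds because the probability is at most $1/(Dpz)$. Also $p\ge1/(16K)$. Put $q=D^{-4/5}$.

**Case 1: $s\le D^{2/5}$.** Put $\omega(i)=\tau\{m:i\in S_m\}/s$. This is a probability distribution with $\omega(i)\preceq1/D$. Let

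$$y_i=\sum_m\tau_m\pi_m(i)^2\ge p^2s\,\omega(i).$$

Discard the states with $\omega(i)<1/(2K)$ and classify the others dyadically by $y_i$. One class $E$ has $\omega(E)\succeq1$, and hence $|E|\succeq D$. With $Y=\sum_{i\in E}y_i$, we get $Y\succeq1/s$ and $y_i\preceq Y/D$ on $E$.

Take Euclidean norms and inner products over $E$. The $\tau$-mean of $\|\pi_m\|^2$ is $Y$. Discard values below $Y/2$ and classify the rest dyadically. This gives $\beta\le1$ and a set $A$ of actions with $\beta^2/2\le\|\pi_m\|^2\le\beta^2$ on $A$ and $\tau(A)\beta^2\succeq Y$. Writing $\operatorname{Av}_m$ for averaging under $\tau$ conditioned on $A$, we have

$$\beta\succeq D^{-1/5},\qquad \operatorname{Av}_m\pi_m(i)^2\preceq\beta^2/D\quad(i\in E).\tag{10}$$

Admit the actions in $A$. Put $\Delta=D^{3/5}\sqrt{N/R}=o(1)$ and $J=\lceil4096\Lambda\rceil$. Give each $i\in E$ a hidden action with advantage $\Delta(3+\bar\chi_i)/4$, where $\bar\chi_i$ is the average of $J$ independent signs. Under the base law $\mathbb P_0$ the signs are fair. Under the alternative $\mathbb P_m$, $m\in A$, the signs at $i$ have mean $\pi_m(i)/(2\beta)$.

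The divergence between the two advantage laws at $i$ is at most $J\pi_m(i)^2/(4\beta^2)$. By (5), Lemma 1(a) and (10), the history laws satisfy

$$\operatorname{Av}_m\operatorname{KL}(\mathbb P_0\|\mathbb P_m)\preceq\frac{\Delta\mathcal R}{ND}.$$

If this average exceeds $1/50$, then $\mathcal R\succeq ND/\Delta$, which is (8).

Otherwise let $m_t$ be the hub action in round $t$, and define

$$\mathcal E_m=\Big\{\sum_{t\le R}\langle\pi_m,\pi_{m_t}\rangle\le R\beta^2/8\Big\}.$$

For every hub action $m'$, (10) gives $\operatorname{Av}_m\langle\pi_m,\pi_{m'}\rangle\preceq\beta/\sqrt D$, so this average is $o(\beta^2)$. Markov's inequality gives $\operatorname{Av}_m\mathbb P_0(\mathcal E_m)\ge9/10$. By Pinsker's inequality, some $m$ has $\mathbb P_m(\mathcal E_m)\ge4/5$.

Under $\mathbb P_m$, the mean of $Q(m')$ for admitted $m'$ is $3/4-\Delta\langle\pi_m,\pi_{m'}\rangle/(8\beta)$. By Hoeffding's inequality, all admitted values are within $\Delta\beta/128$ of their means, except with probability at most $2(K+1)e^{-J/2048}=o(1)$. When they are, the hub charge in round $t$ is at least

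$$\frac{\Delta\beta}{16}-\frac{\Delta\langle\pi_m,\pi_{m_t}\rangle}{8\beta}-\frac{\Delta\beta}{64}.$$

This also holds for actions that are not admitted. On $\mathcal E_m$ the sum is at least $R\Delta\beta/32$. Thus $\mathcal R\ge R\Delta\beta/64$, and (10) gives (8).

**Case 2: $p<32q$.** Admit a single action $m$ from the support of $\tau$. Put $k=pR/4$ and give each state of $S_m$ a hidden action with advantage $\sqrt{N/k}=o(1)$.

If $m$ is used fewer than $R/2$ times with probability at least $1/2$, then $\mathcal R\ge R/32$, which suffices. Otherwise, by Chernoff's bound, each state of $S_m$ receives at least $k$ visits with probability at least $1/3$. Lemma 1(b) and (9) give

$$\mathcal R\ge cs\sqrt{NpR}\succeq\sqrt{NR/p}\succeq D^{2/5}\sqrt{NR}.$$

**Case 3: $s>D^{2/5}$ and $p\ge32q$.**

*Selecting the admitted actions.* Let $U_m=\{i:\pi_m(i)\ge q\}$, so that $S_m\subseteq U_m$. For a set $A$ in the support of $\tau$ and a set $E$ of outer states, define

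$$x=\sum_{m\in A}\tau_m\frac{|S_m\cap E|}s,\qquad y=\sum_{m\in A}\tau_m|U_m\cap E|.$$

Then $x\le y\le\min(K,1/q)$. Put $g=\lceil\Lambda\rceil+1$, and choose $(A,E)$ with $x>0$ to minimize $y/x^g$. Comparison with the full sets gives $x^{1-g}\le K$, so $x\ge1/e$.

Suppose deleting one action or state reduces $x$ by $\delta_x$ and $y$ by $\delta_y$. Minimality and Bernoulli's inequality give $\delta_y/y\le g\delta_x/x$. This inequality is also true when $\delta_x=x$. Therefore

$$|U_m\cap E|\le3gy\,|S_m\cap E|/s\le3gy\qquad(m\in A),$$

$$\tau\{m\in A:i\in U_m\}\preceq y/D\qquad(i\in E).$$

The actions in $A$ with $|U_m\cap E|\ge y/2$ contribute at least half of $y$. They therefore have $\tau$-measure at least $1/(6g)$, and each has $|S_m\cap E|\ge s/(6g)$. Condition $\tau$ on them. Each $i\in E$ then belongs to $U_m$ with probability at most $u=\Lambda^Cy/D$.

Draw $\lfloor1/(8u)\rfloor+1$ actions independently from this law. Call a state of $U_m\cap E$ *private* to a draw $m$ if it belongs to $U_{m'}$ for no other draw $m'$. Given a draw, each of its states fails to be private with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ it has at least half of $S_m\cap E$ and at least half of $U_m\cap E$ private.

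Fix an outcome in which at least half of the draws have this property. Admit these actions, and call them $m_1,\dots,m_{n_1}$. For each $j$, choose a set $S'_j\subseteq S_{m_j}$ of $s'=\lfloor s/(24g)\rfloor$ private states. Let $U'_j$ consist of its remaining private states. All these sets are disjoint, and

$$ps'\succeq1,\qquad |U'_j|\ge y/8,\qquad n_1\succeq D/y\ge D^{1/5}.\tag{11}$$

Every admitted action other than $m_j$ reaches each state of $S'_j$ with probability less than $q$.

*The priors.* Put

$$t_0=qR/p\le R/32,\qquad H=\lfloor9qR\rfloor,\qquad k=qt_0/2.$$

Since $R\ge NK^2/3$, we have $H\ge N$ and $k/N\to\infty$. Apply Lemma 2 with $d=\lceil2\Lambda\rceil$. It gives $\Delta\succeq\sqrt{N/(qR)}$ and $\Delta\le1/8$.

Under the base law $\mathbb P_0$, the states of all sets $S'_j$ have prior $\Gamma_0$. The states of all sets $U'_j$ have a hidden action with advantage $\sqrt{N/k}$. The alternative $\mathbb P_j$ replaces $\Gamma_0$ by $\Gamma_1$ on $S'_j$ only.

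Let $\mathcal E_j$ be the event that $m_j$ is used at most $t_0$ times and no state of $S'_j$ is visited more than $H$ times.

*Suppose $\mathbb P_0(\mathcal E_j)\ge1/2$ for some $j$.* Abort the experiment just before any state of $S'_j$ is observed for the $(H+1)$-st time. Its outcome determines whether $\mathcal E_j$ occurs. Changing the priors on $S'_j$ one state at a time and applying Lemma 2(b) gives

$$\mathbb P_j(\mathcal E_j)\ge1/2-K2^{1-d}=1/2-o(1).$$

Under $\mathbb P_j$, the mean of $Q(m_j)$ is below that of every other admitted action by at least $\Delta(p-q)s'/4$.

Only states in the sets $S'_1,\dots,S'_{n_1}$ have random $v_i$. Over these states, every admitted action has $\sum_i\pi_m(i)^2\le2p\le2D^{-2/5}$. By Hoeffding's inequality, (11) and $D\ge\Lambda^{C_1}$, all admitted values $Q$ are within $\Delta ps'/32$ of their means with probability $1-o(1)$.

When this happens, every hub action other than $m_j$ is charged at least $\Delta ps'/8$. On $\mathcal E_j$, such actions occupy at least $R/2$ rounds. Hence

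$$\mathcal R\ge cR\Delta ps'\succeq\sqrt{NR/q}=D^{2/5}\sqrt{NR}.$$

*Suppose instead that $\mathbb P_0(\mathcal E_j)<1/2$ for every $j$.* Fix a state of $S'_j$. Count its visits from the first $\lfloor t_0\rfloor$ uses of $m_j$ and from all uses of the other admitted actions. The conditional probabilities of these visits sum to at most $2pt_0+qR=3qR$. By the exponential Markov inequality, the count exceeds $8qR$ with probability at most

$$e^{3(e-1)qR-8qR}\le e^{-2qR}=o(1/K).$$

Consequently, for each $j$, at least one of the following events has $\mathbb P_0$-probability at least $1/5$:

(i) actions that are not admitted produce more than $qR$ visits to $S'_j$;

(ii) $m_j$ is used more than $t_0$ times.

Suppose (i) has this probability for at least half of the indices. The sets $S'_j$ are disjoint, so the expected number of rounds with actions that are not admitted is at least $n_1qR/10$. By (11) and $R\ge ND^2/48$,

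$$\mathcal R\ge cn_1qR\succeq D^{-3/5}R\succeq D^{2/5}\sqrt{NR}.$$

Otherwise (ii) has probability at least $1/5$ for at least half of the indices. For each such $j$, Chernoff's bound shows that every state of $U'_j$ receives at least $k$ visits with probability at least $1/6$. Lemma 1(b), (11) and $p\le1/s$ give

$$\mathcal R\ge cn_1y\sqrt{Nk}\succeq Dq\sqrt{NRs}\ge D^{2/5}\sqrt{NR}.$$

This proves (8) in all cases. ∎

For Remark 3, put $k=pR/2$ and give every outer state a hidden action with advantage $\sqrt{N/k}$. When $T\ge CN/p$, each state receives at least $k$ visits with probability at least $1/2$. Sum Lemma 1(b) over the states and apply (4).

### C. Proof of Proposition 1

Choose the element of each transversal in each row independently and uniformly. A transversal avoids a fixed set of $k_0$ states with probability at most $e^{-k_0/n^2}$. Thus the probability that some $k_0$ transversals all avoid some $k_0$ states is at most

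$$K^{2k_0}e^{-k_0^2/n^2}<1.\qquad∎$$

### D. Proof of Theorem 2

**The chain.** Assumption A3 is immediate from (3). Under the uniform distribution on routes, the row term gives each state mass $\lambda(1-1/n)/K$. The transversal terms have total mass at most $1/n$, so they exceed $1/K$ on at most $K/n$ states. The other states have $\mu_i\le2/K$ and total mass at least $\lambda(1-1/n)^2\ge1/4$. Hence $D\ge K/2$.

**One scan.** We use the following consequence of [16, Theorem 1]. For every $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the total loss of anytime Exp3-IX exceeds that of the best single action by at most $C\sqrt{tN\ln N}\ln(2/\delta)$. The algorithm depends on neither $t$ nor $\delta$.

Let $X$ be its total loss in $t$ visits to state $i$, minus $tv_i$. Then $X$ is at most this excess plus the centered sum of the losses of an action with mean $v_i$. It is also at least a martingale with increments bounded by 1. Hence $\mathbb EX^2\le CtN\ln N$. The expected charge at $i$ equals $\mathbb EX$.

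In a scan of length $w$, the number $t$ of visits to $i$ is binomial and independent of the losses. Since $\mathbb E(t+1)^{-1}\le1/(w\pi_m(i))$, the estimate of $v_i$ has mean squared error at most

$$\frac{CN\ln N}{w\pi_m(i)}.\tag{12}$$

By (3), $\sum_i\sqrt{\pi_m(i)}\le2n$. The expected outer charges in the scan are therefore at most

$$Cn\sqrt{wN\ln N}.\tag{13}$$

**Accuracy of the estimation procedure.** Put $\eta^2=CN\ln N/r$. By (12), a scan of length $4^jn^2r$ has mean squared error at most $4^{b-j}\eta^2$ on its transversal and at most $\eta^2$ on its own row.

Thus $\hat V_m$ has root mean squared error at most $\eta$ for $m\in\mathcal C$. The same bound holds for the hub estimates. The transversal term in step 5 has root mean squared error at most $n^{-4}\cdot n^3\cdot n\eta=\eta$.

Consider an active $m\notin\mathcal C$. The expectations of the corrections in step 3 telescope. Therefore $\mathbb E\hat V_m$ is the row average of the expected estimates from scans of the owners of length $4^bn^2r$. Its bias is at most $\eta$.

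Each transversal meets row $m$ once, so the states of this row have different owners. The $n^2$ estimates in step 2b are thus independent, and their average has variance at most $\eta^2$.

A draw at level $j$ owns a state of the row with probability $n^2/|\mathcal C|$. The difference of its two estimates has second moment at most $9\cdot4^{b-j}\eta^2$. The variance contributed by level $j$ is consequently at most

$$4^{b-j}\Big(\frac{4^{j-b}|\mathcal C|}{n^2}\Big)^2\frac{n^2}{|\mathcal C|}\cdot9\cdot4^{b-j}\eta^2=\frac{9|\mathcal C|}{n^2}\eta^2\le CL\eta^2.$$

There are $b\le L$ independent levels, so every estimate of $Q$ has root mean squared error at most $CL\eta$. Take $r=\lceil C_0L^3N/\varepsilon^2\rceil$ with $\varepsilon\le1$ and $C_0$ large. By Chebyshev's inequality, each estimate has error greater than $\varepsilon$ with probability at most $1/4$.

**Cost of the procedure.** Steps 2 and 3 make at most $CLn^2$ scans, of total length at most $CLn^4r$. By (13) and the Cauchy–Schwarz inequality, their expected outer charges are at most $CLn^4\sqrt{rN\ln N}$.

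Step 4 takes at most $2n^3r$ rounds, because $M\le Nn^3$. Its expected outer charges are at most

$$C\sqrt{Kn^3rN\ln N}=Cn^4\sqrt{rN\ln N}.$$

With $W=CL^4n^4N$, the procedure thus takes at most $W/\varepsilon^2$ rounds and has expected outer charges at most $W/\varepsilon$.

**Elimination.** Since charges are nonnegative, we may bound the regret by letting all phases finish. Say that phase $f$ fails if some median has error greater than $\varepsilon_f$. Conditionally on the past, Hoeffding's inequality bounds this probability by

$$Me^{-g_f/8}\le4^{-(F-f)}.$$

If phases $1,\dots,f$ succeed, an optimal action survives and every survivor has hub charge at most $4\varepsilon_f$. If the first failure occurs in phase $f$, every later hub charge is still at most $8\varepsilon_f$, because the set of actions only shrinks. Including the final scan, we obtain

$$\operatorname{Reg}(R)\le\sum_{f=1}^F\frac{9g_fW}{\varepsilon_f}+8R\sum_{f=1}^F4^{-(F-f)}\varepsilon_f+4R\,2^{-F}+Cn\sqrt{RN\ln N}.$$

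The first sum is empty when $F=0$, and otherwise is at most $CLW2^F$. The second and third terms together are at most $CR2^{-F}$. The choice of $F$ gives

$$\operatorname{Reg}(R)\le CL^{5/2}n^2\sqrt{NR}.$$

Summing over the runs $R=1,2,4,\dots$ changes only the constant. Since $n^2=K^{2/5}$, inequality (4) completes the proof. ∎
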